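# A SHORT COMPARISON OF CROSS-ENTROPY AND VARIANCE MINIMIZATION UNDER HAZARD RATE TWISTING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan, Glynn and Kroese compared the variance minimization (VM) and cross-entropy (CE) methods for the tail of a sum of a fixed number of independent and identically distributed exponential, Pareto or heavy-tailed Weibull variables. They found that the two optimal importance sampling parameters are asymptotically equal as the threshold grows. We give one short proof for all three cases. It uses Jensen's inequality and the sign of a covariance, needs no tail asymptotics, and yields explicit bounds at finite thresholds. The same proof covers any nondecreasing, essentially unbounded function of a fixed number of independent variables with densities, provided that all hazard rates are twisted by one common factor. An example shows that monotonicity cannot simply be dropped.

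*Keywords:* cross-entropy, variance minimization, hazard rate twisting, importance sampling, rare-event simulation.

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60E15

## 1. Introduction

This article gives a short proof of the main result of Chan, Glynn and Kroese [4] on two rules for selecting an importance density from a parametric family. The variance minimization (VM) rule selects the member whose estimator has the least variance. The cross-entropy (CE) rule [10] selects the member nearest, in Kullback-Leibler divergence, to the conditional law given the rare event. Propositions 3.1, 4.1 and 5.1 of [4] state that the two parameters are asymptotically equal for the tail of a sum of $n$ independent and identically distributed (iid) exponential, Pareto or heavy-tailed Weibull variables, and identify their common asymptotic value. Here $n$ is fixed and the threshold tends to infinity.

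The argument in [4] proceeds family by family. It approximates the second moment of the estimator, through the incomplete gamma function or through subexponential tail asymptotics, and then minimizes the approximation. That step requires some uniformity in the parameter, because the minimizer moves with the threshold. The CE parameter is found separately, and in the two heavy-tailed cases it is taken from [1]. We know of no other proof. Our argument approximates neither the second moment nor the tail probability. It traps the VM parameter between the CE parameter and an explicit number, and one application of Jensen's inequality shows that the two ends are close.

Several ingredients are known. The three families are instances of the hazard rate twisting of Juneja and Shahabuddin [8], who bound the likelihood ratio through approximate subadditivity of the hazard function. The reduction to exponential variables appears in [6, 9]. Our explicit number is the parameter that minimizes the bound on the likelihood ratio in [2, 8], and the asymptotic optimality of hazard rate twisting is established in considerable generality in [3, 7]. Closest to our treatment of the VM parameter is the work of Fuh, Teng and Wang [5]. They characterize the minimum variance exponential tilt by a tilted conditional mean, and observe in their Remark 2 that it lies beyond the large deviations tilt. This corresponds to the upper bound in our Proposition 3.1. What we add is the ordering of the CE and VM parameters, combined with the Jensen bound that closes the gap. No result from these papers is used in the proofs.

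Section 2 fixes the notation, and Section 3 contains the whole proof of the result of [4]. The next two sections are supplements. Section 4 compares the variances of the two estimators. Section 5 extends the result to monotone performance functions of independent variables and gives a non-monotone counterexample.

## 2. Hazard Rate Twisting via VM and CE Methods

Let $\mathbf X=(X_1,\ldots,X_n)$ have independent components with densities $f_i$ and *hazard functions* $\Lambda_i(x)=-\log\mathbb P(X_i>x)$. Each $\Lambda_i(X_i)$ is a standard exponential variable. For a real-valued performance function $S$, we wish to estimate
$$\ell=\mathbb P(A)>0,\qquad A=\{S(\mathbf X)>\gamma\}.$$
We write $\mathbb E^*=\mathbb E[\,\cdot\mid A]$, and $a\sim b$ means that $a/b\to1$ as $\gamma\to\infty$.

For $\theta>0$, let $\mathbb P_\theta$ make the $X_i$ independent with densities $\theta f_i(x)\mathrm e^{(1-\theta)\Lambda_i(x)}$. This multiplies every hazard rate by $\theta$, and $\mathbb P_1=\mathbb P$. The likelihood ratio is
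$$W_\theta=\frac{\mathrm d\mathbb P}{\mathrm d\mathbb P_\theta}=\theta^{-n}\mathrm e^{-(1-\theta)T},\qquad T=\sum_{i=1}^n\Lambda_i(X_i).\tag{1}$$
Under $\mathbb P_\theta$, the estimator $Z(\theta)=\mathbb 1_AW_\theta$ is unbiased for $\ell$ and has second moment
$$M(\theta)=\mathbb E_\theta Z(\theta)^2=\ell\,\mathbb E^*W_\theta .$$
The Kullback-Leibler divergence of $\mathbb P(\cdot\mid A)$ from $\mathbb P_\theta$ equals $\mathbb E^*\log W_\theta-\log\ell$. The *optimal VM and CE parameters* are therefore
$$\theta_{\rm vm}=\operatorname*{argmin}_{\theta>0}\mathbb E^*W_\theta,\qquad \theta_{\rm ce}=\operatorname*{argmin}_{\theta>0}\mathbb E^*\log W_\theta .$$

Put $m=\mathbb E^*T$, which is finite because $\mathbb ET=n$. By (1), $\mathbb E^*\log W_\theta=-n\log\theta-(1-\theta)m$, so
$$\theta_{\rm ce}=n/m.\tag{2}$$
Since $W_\theta$ is strictly convex in $\theta$, there is at most one VM minimizer. Its existence is shown in the proof below.

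## 3. Sums of Exponential, Pareto and Weibull Random Variables

In the three examples of [4], the $X_i$ are positive and iid with a common hazard function $\Lambda$, and $S(\mathbf x)=x_1+\cdots+x_n$. The importance densities used there are exactly those of Section 2.

| Law of $X_i$ | $\Lambda(x)$ | Density under $\mathbb P_\theta$ | Parameter in [4] |
|---|---|---|---|
| $\mathsf{Exp}(1)$ | $x$ | $\theta\mathrm e^{-\theta x}$ | $v=1/\theta$ |
| $\mathsf{Pareto}(1,1)$ | $\log(1+x)$ | $\theta(1+x)^{-\theta-1}$ | $\alpha=\theta$ |
| $\mathsf{Weib}(\beta,1)$, $0<\beta<1$ | $x^\beta$ | $\theta\beta x^{\beta-1}\mathrm e^{-\theta x^\beta}$ | $\theta$ |

**Proposition 3.1.** *In each of the three cases, put $t=\Lambda(\gamma)$ and $\tau=n/t$. If $t>n$, then*
$$\frac{1-\tau}{1-\tau\log\tau}\,\tau\;\leqslant\;\theta_{\rm ce}\;\leqslant\;\theta_{\rm vm}\;\leqslant\;\tau.\tag{3}$$
*In particular, for fixed $n$ and $\gamma\to\infty$, the exponential, Pareto and Weibull cases give respectively*
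$$v_{\rm vm}\sim v_{\rm ce}\sim\frac\gamma n,\qquad \alpha_{\rm vm}\sim\alpha_{\rm ce}\sim\frac n{\log(1+\gamma)},\qquad \theta_{\rm vm}\sim\theta_{\rm ce}\sim\frac n{\gamma^\beta}.$$

*Proof.* The function $\Lambda$ is increasing and concave with $\Lambda(0)=0$, hence subadditive. Also, $A$ contains $\{X_1>\gamma\}$. Thus
$$T\geqslant t\ \text{ on }A,\qquad\text{and}\qquad \ell\geqslant\mathrm e^{-t}.\tag{4}$$
In particular $m\geqslant t$, so $\theta_{\rm ce}\leqslant\tau<1$ by (2).

We first bound $\theta_{\rm ce}$ from below. Since $\mathbb E[1/W_\tau]=1$, Jensen's inequality and (4) give
$$n\log\tau+(1-\tau)m=\mathbb E^*\log(1/W_\tau)\leqslant\log\mathbb E^*[1/W_\tau]\leqslant\log(1/\ell)\leqslant t.$$
Hence $(1-\tau)m\leqslant t(1-\tau\log\tau)$, which by (2) is the first inequality in (3).

To locate $\theta_{\rm vm}$, note that
$$\frac{\partial W_\theta}{\partial\theta}=\Big(T-\frac n\theta\Big)W_\theta .$$
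For $\theta>\tau$ this is positive on $A$ by (4), so every such $\theta$ gives a larger value of $\mathbb E^*W_\theta$ than $\tau$ does. For $\theta<1$ we have $W_\theta\leqslant\theta^{-n}$, so we may differentiate under $\mathbb E^*$. In this range $W_\theta$ is a decreasing function of $T$, so their covariance under $\mathbb E^*$ is nonpositive. Therefore
$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E^*W_\theta=\mathbb E^*\Big[\Big(T-\frac n\theta\Big)W_\theta\Big]\leqslant\Big(m-\frac n\theta\Big)\mathbb E^*W_\theta,$$
which is negative for $\theta<n/m=\theta_{\rm ce}$. The minimum of $\mathbb E^*W_\theta$ is thus attained in $[\theta_{\rm ce},\tau]$, and (3) follows.

Finally, $\tau\to0$ as $\gamma\to\infty$, so (3) gives $\theta_{\rm vm}\sim\theta_{\rm ce}\sim n/\Lambda(\gamma)$. □

This proves Propositions 3.1, 4.1 and 5.1 of [4] in full. The covariance inequality used above is Chebyshev's: if $w$ is decreasing, then $(T-m)(w(T)-w(m))\leqslant0$, and one takes expectations.

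The bounds in (3) depend on $n$ and $\gamma$ only through $\tau$. The equivalence therefore persists when $n$ grows with $\gamma$, provided that $n/\Lambda(\gamma)\to0$.

## 4. Variance of the CE Estimator

Closeness of the two parameters does not by itself imply closeness of the two variances. We next show that this follows from (3) and (4). Recall that $Z(\theta)$ is called *asymptotically optimal* if $\log M(\theta)/\log\ell\to2$.

**Proposition 4.1.** *In the setting of Proposition 3.1, let $n$ be fixed and $\gamma\to\infty$. Then $\log(1/\ell)\sim t$, both $Z(\theta_{\rm ce})$ and $Z(\theta_{\rm vm})$ are asymptotically optimal, and*
$$\operatorname{Var}_{\theta_{\rm ce}}Z(\theta_{\rm ce})\sim\operatorname{Var}_{\theta_{\rm vm}}Z(\theta_{\rm vm}).$$

*Proof.* Let $t>n$, and let $\theta$ be either parameter. Since $\theta\leqslant n/t<1$, (1) and (4) give $W_\theta\leqslant(\mathrm e/\theta)^n\mathrm e^{-t}$ on $A$. Hence
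$$\mathrm e^{-2t}\leqslant\ell^2\leqslant M(\theta)\leqslant(\mathrm e/\theta)^{2n}\mathrm e^{-2t}.$$
As $\theta\sim n/t$, we obtain $\log M(\theta)\sim2\log\ell\sim-2t$. This proves the first two claims.

By (1), $\theta^nM(\theta)$ is nondecreasing in $\theta$. Therefore
$$1\leqslant\frac{M(\theta_{\rm ce})}{M(\theta_{\rm vm})}\leqslant\Big(\frac{\theta_{\rm vm}}{\theta_{\rm ce}}\Big)^n\to1 .$$
To pass from second moments to variances, it suffices that $\ell^2/M(\theta_{\rm vm})$ stay bounded away from $1$. Under $\mathbb P_\theta$, the variable $\theta T$ has the law of a $\mathsf{Gamma}(n,1)$ variable $G$. The Cauchy-Schwarz inequality and (4) then give
$$\frac{\ell^2}{M(\theta_{\rm vm})}\leqslant\mathbb P_{\theta_{\rm vm}}(A)\leqslant\mathbb P(G\geqslant\theta_{\rm vm}t)\to\mathbb P(G\geqslant n)<1.\qquad\square$$

## 5. Monotone Performance Functions

It is asked in [4] under what conditions the two parameters agree asymptotically. For the family of Section 2, monotonicity of $S$ is sufficient, whatever the tails of the $X_i$. The only additional ingredient is the familiar device of bounding a probability from below by that of an orthant; compare the efficiency result for arbitrary sums in [3].

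**Proposition 5.1.** *Let $n$ be fixed, and let $X_1,\ldots,X_n$ be independent with arbitrary densities. Let $S$ be measurable and nondecreasing in each coordinate, with $\ell>0$ for every $\gamma$. For the one-parameter family $\{\mathbb P_\theta\}$, put*
$$t=\inf\Big\{\sum_{i=1}^n\Lambda_i(x_i):S(\mathbf x)>\gamma\Big\},\qquad\tau=n/t.$$
*Then (3) holds whenever $t>n$. As $\gamma\to\infty$, the conclusions of Proposition 4.1 hold, and*
$$\theta_{\rm vm}\sim\theta_{\rm ce}\sim\frac n{\log(1/\ell)}.$$

*Proof.* The number $t$ is finite because $\ell>0$, and $T\geqslant t$ on $A$ by definition. If $S(\mathbf x)>\gamma$, then monotonicity and independence give
$$\ell\geqslant\mathbb P(X_1>x_1,\ldots,X_n>x_n)=\exp\Big(-\sum_{i=1}^n\Lambda_i(x_i)\Big).$$
Taking the supremum over such $\mathbf x$ yields $\ell\geqslant\mathrm e^{-t}$. Thus (4) holds, and $t\geqslant\log(1/\ell)\to\infty$. The proofs of Propositions 3.1 and 4.1 use the three examples only to obtain (4) and $t\to\infty$, so they apply unchanged. □

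The proposition covers, for instance, sums of independent lognormal or light-tailed Weibull variables, not necessarily identically distributed. It also covers shortest paths in a fixed network with independent, nonnegative, unbounded edge lengths that have densities. The next example shows that some condition on $S$ is needed.

**Proposition 5.2.** *Let $n=1$, let $X_1$ be standard exponential, and let $S(x)=\max(x,-\log x)$ for $x>0$. Then $\theta_{\rm ce}\sim2/\gamma$, whereas $\liminf_{\gamma\to\infty}\theta_{\rm vm}\geqslant1/2$.*

*Proof.* Here $T=X_1$, and $A$ is the event that $X_1$ lies in $B=(0,\mathrm e^{-\gamma})\cup(\gamma,\infty)$. Hence $\ell\sim2\mathrm e^{-\gamma}$ and $\mathbb E[T\mathbb 1_A]\sim\gamma\mathrm e^{-\gamma}$, so (2) gives $\theta_{\rm ce}\sim2/\gamma$.

The function $M(\theta)=\theta^{-1}\int_B\mathrm e^{-(2-\theta)x}\,\mathrm dx$ is continuous on $(0,2)$, tends to infinity at both ends, and is infinite for $\theta\geqslant2$. So $\theta_{\rm vm}$ exists, and
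$$\frac1{\theta_{\rm vm}}\int_0^{\mathrm e^{-\gamma}}\mathrm e^{-2x}\,\mathrm dx\leqslant M(\theta_{\rm vm})\leqslant M(1)=\ell\sim2\mathrm e^{-\gamma}.$$
The integral is asymptotic to $\mathrm e^{-\gamma}$, which gives the claim. □

## 6. Concluding Remarks and Future Research

The agreement of the VM and CE parameters in the three examples of [4] rests on the two inequalities in (4). These hold for every increasing event in independent variables with densities.

Our results concern the exact optimal parameters in a one-parameter family. We have not revisited the other topics of [4], namely the sharp expansions of the second moment, the sampling error of an estimated CE parameter, and the CE parameters for general exponential families as $n\to\infty$. It is natural to ask whether a comparably short argument exists when each coordinate has its own twisting parameter, since the covariance step then no longer orders the two minimizers.
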